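# Sum rules for the dynamic regret of online convex scheduling across prediction windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact predictions of the next $W$ stages, the worst-case dynamic regret of storage scheduling is of order $1/W$ per stage. We ask whether a single input can force this rate for every $W$. Let $\rho_W$ be the regret per stage on a fixed input. Suppose the stage costs are jointly convex and $G$-Lipschitz in the previous state, on a convex set of Euclidean diameter $D$. We give a cascaded form of Average Receding Horizon Control (ARHC) with $\sum_W W\rho_W^2=O(G^2D^2)$ on every input and in every dimension. Up to constants, coupled batteries in high dimension force every dyadic profile that this inequality allows. For convex hitting costs with a fixed Euclidean switching cost, we prove the stronger dimension-free bound $\sum_W\rho_W=O(GD)$. The profile is also summable for uncoupled batteries. ARHC itself has $\rho_W=\Omega(1/W)$ on one periodic input.

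*Key words and phrases.* Online optimization, energy storage, dynamic regret, prediction window.

## 1. Introduction

Yang, Ying and Min [12] study a household with photovoltaic panels and an energy storage system (PV-ESS), which knows prices and net demand $W$ stages ahead. They propose Average Receding Horizon Control (ARHC), which averages the overlapping plans made by Receding Horizon Control (RHC). For $n$ batteries and $T$ stages, they state an upper bound $O(nT/W)$ and a lower bound $\Omega(nT/W^2)$ on its dynamic regret.

Their lower bound uses an input built for the given $W$. Their experiment instead fixes one year of data, varies $W$, and plots the regret beside a multiple of $T/W$. This second view is the one that matters to a household choosing a forecast length, since its demand does not change with that choice.

We therefore ask: *can one input force regret of order $T/W$ for all windows at once?* Write $\rho_W$ for the regret per stage on a fixed input, and call $(\rho_W)_{W\ge1}$ the *regret profile*. Worst-case analysis bounds each term separately. We show that the terms share a common budget.

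### 1.1. Contribution of this paper

Throughout, predictions are exact, the state set is compact and convex with Euclidean diameter at most $D$, and stage costs are jointly convex and $G$-Lipschitz in the previous state.

1. On one input of period two, ARHC has $\rho_W=\Omega(1/W)$ for all $W$ (Proposition 1). This raises the lower bound of [12] to the order of its upper bound.
2. For uncoupled batteries, which include the model of [12], RHC has a summable profile (Theorem 3.1).
3. In general, a new algorithm satisfies $\sum_W W\rho_W^2\le111\,G^2D^2$ (Theorem 3.3). Hence $\sum_{W\le L}\rho_W=O(GD\sqrt{\log L})$, where termwise bounds give only $O(GD\log L)$. No algorithm improves this order for about $\log_2L$ coupled batteries (Theorem 3.7).
4. For convex hitting costs with switching cost $G|s_t-s_{t-1}|$, the profile can be made summable in every dimension: $\sum_W\rho_W=O(GD)$ (Theorem 3.8).

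It follows that the best long-run regret is $o(1/W)$ for every stationary input drawn from a countable family of such costs (Corollary 2).

### 1.2. Related work

Averaging Fixed Horizon Control (AFHC) was introduced in [8], which also proves a $1+O(1/W)$ competitive ratio for RHC in a one-dimensional model. Guarantees of order $1/W$ appear for related methods in [1, 3, 9] and for finite-state decoding in [6]. Exponential decay is known under strong convexity and smoothness [7]. Without such curvature, $1/W$ is the best general rate that we know of. These works treat one window at a time.

Several of our tools are borrowed. Lemma 3.2 uses the price monotonicity behind forecast horizons for storage [4, 10]. The cascade rests on Fejér monotonicity of projections [2] and on storing cost in an extra coordinate, as in the reduction to convex body chasing in [9]. Spending a bounded energy across dyadic scales is the idea behind selective prediction [5, 11]. Theorem 3.8 uses Zinkevich's analysis of gradient descent [13] and a cutoff in the spirit of the IMS localization formula. Its pins resemble the synchronization points of [9].

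## 2. Problem formulation

Let $K\subset\mathbb R^n$ be compact and convex with diameter at most $D$, where $|\cdot|$ is the Euclidean norm. The horizon $T$ and the initial state $s_0\in K$ are known. An *input* is a sequence of continuous, jointly convex functions $c_1,\dots,c_T:K\times K\to\mathbb R$ such that, for a given $G>0$,

$$|c_t(x,y)-c_t(x',y)|\le G|x-x'|.\tag{1}$$

A schedule $s_1,\dots,s_T\in K$ costs $\sum_tc_t(s_{t-1},s_t)$. We fix an offline optimal schedule $s^*$.

An algorithm with window $W$ chooses $s_t$ from $c_1,\dots,c_{\min(t+W-1,T)}$. Its regret $R_W$ on an input is its cost minus that of $s^*$, and $\rho_W=R_W/T$. The greedy rule, which minimizes the current stage cost, has $\rho_W\le GD$ by (1).

Storage problems have $K=\prod_j[0,C_j]$ and $c_t(x,y)=f_t(y-x)$. For one battery, [12] takes

$$f_t(r)=(\xi_t+\sigma)\max(d_t+r,0)+\pi|r|-\sigma r.\tag{2}$$

Here $\xi_t\in[0,\xi_{\max}]$ is the price, $d_t$ is the net demand, and $\pi,\sigma\ge0$ penalize degradation and unused surplus. Condition (1) also covers coupled batteries. If all capacities equal $C$ and a convex $f_t$ has partial slopes bounded by $\Lambda$ in absolute value, we may take $GD=n\Lambda C$.

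RHC optimizes over its window and carries out the first step. ARHC and AFHC output at time $t$ the average of $W$ optimal plans, whose windows start at $t-W+1,\dots,t$ and are truncated to $[1,T]$. Each plan starts from $s_0$ or from a state of an earlier plan.

**Proposition 1.** *In (2), let $s_0=0$, let $T$ be even, and let $0<2\pi<\xi$. Put $(\xi_t,d_t)=(0,0)$ for odd $t$ and $(\xi_t,d_t)=(\xi,C)$ for even $t$. Then ARHC and AFHC have $\rho_W\ge(\xi-2\pi)C/(2W)$ for every $W\ge1$.*

*Proof.* For $|r|\le C$, we have $f_t(r)=\pi|r|+\sigma\max(-r,0)$ at odd times and $f_t(r)=(\xi+\sigma)C+\xi r+\pi|r|$ at even times. Lowering $s_t$ at an even time saves at least $\xi-\pi$ per unit and adds at most $\pi$ per unit at the next stage. So every plan is empty at even times, and a plan that ends at an odd time is also empty there.

One of the plans averaged at time $t$ ends at $t$. The output is therefore at most $(1-1/W)C$ at odd times and $0$ at even times. Charging $s$ units and then discharging them costs $(\xi+\sigma)C-(\xi-2\pi)s$ over two stages. Comparing with $s=C$ gives the claim. □

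## 3. Receding horizon methods

We treat uncoupled batteries first, then general convex costs, and finally a fixed switching cost.

### 3.1. Receding Horizon Control for uncoupled batteries

**Theorem 3.1.** *Let $K=\prod_j[0,C_j]$ and $c_t(x,y)=\sum_jf_{t,j}(y_j-x_j)$. Suppose each $f_{t,j}:\mathbb R\to\mathbb R$ is convex with slopes in $[-\alpha,\beta]$, where $\alpha,\beta\ge0$. Then RHC satisfies, on every input,*

$$\sum_{W\ge1}\rho_W\le(\alpha+\beta)\sum_jC_j.$$

*For $n$ batteries with costs (2), the bound is $(\xi_{\max}+\sigma+2\pi)nC$.*

The problem separates, so we take $n=1$. Let $V_{t,u}(x)$ be the least cost of stages $t+1,\dots,u$ from $s_t=x$, with $V_{u,u}=0$. Put $g_{t,u}=V_{t,u+1}-V_{t,u}$ and $\operatorname{osc}g=\max g-\min g$.

**Lemma 3.2.** *For every $t$, $\sum_{u=t}^{T-1}\operatorname{osc}g_{t,u}\le(\alpha+\beta)C$.*

*Proof.* Each $V_{t,u}$ is convex with slopes in $[-\beta,\alpha]$. For all but countably many $p$, every $V_{t,u}(x)-px$ has a unique minimizer $x_{t,u}(p)\in[0,C]$, and every $f_t(r)+pr$ has a unique minimizer $r_t(p)\in[-\infty,\infty]$. Since

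$$V_{t-1,u}(x)-px=\min_{y\in[0,C]}\big[f_t(y-x)+p(y-x)+V_{t,u}(y)-py\big],$$

the point $x_{t-1,u}(p)$ equals $x_{t,u}(p)-r_t(p)$ clipped to $[0,C]$. This recursion preserves order and does not depend on $u$.

Now $x_{u,u}(p)$ equals $C$ for $p>0$ and $0$ for $p<0$. Hence $x_{t,u}(p)$ is monotone in $u$, with total variation at most $C$. Computing the area between two monotone graphs in two ways,

$$\operatorname{osc}g_{t,u}\le\int_0^C|V'_{t,u+1}-V'_{t,u}|\,dx=\int_{-\beta}^{\alpha}|x_{t,u+1}(p)-x_{t,u}(p)|\,dp.$$

Summing over $u$ proves the lemma. □

*Proof of Theorem 3.1.* The regret is zero for $W\ge T$, so let $W<T$. RHC pays $V_{t-1,u}(s_{t-1})-V_{t,u}(s_t)$ at time $t$, where $u=\min(t+W-1,T)$. Its total cost is thus

$$V_{0,W}(s_0)+\sum_{t=1}^{T-W}g_{t,t+W-1}(s_t).$$

The offline cost is $V_{0,W}(s_0)+\sum_{t=1}^{T-W}g_{0,t+W-1}(s_0)$. Dynamic programming preserves order and commutes with adding constants, so $g_{0,u}(s_0)\ge\min g_{t,u}$ for $t\le u$. Therefore $R_W\le\sum_{t=1}^{T-W}\operatorname{osc}g_{t,t+W-1}$. Sum over $W$ and apply Lemma 3.2 for each $t$. □

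### 3.2. Cascaded Average Receding Horizon Control

For general costs we keep the averaging step of ARHC, but we do not output the average. It serves as a target for plans that are twice as long.

Let $m_t$ be the offline optimal cost of the first $t$ stages, with $m_0=0$. For an integer interval $I\subset[0,T]$, let $Z(I)$ be the set of sequences $z_t=(x_t,e_t)\in K\times[0,D]$, $t\in I$, such that

$$c_t(x_{t-1},x_t)\le m_t-m_{t-1}+G(e_t-e_{t-1})\quad\text{whenever }t-1,\,t\in I.\tag{3}$$

We also require $z_0=(s_0,0)$ if $0\in I$, and $e_T=0$ if $T\in I$. The set $Z(I)$ is closed and convex. The extra coordinate records how far spending has run ahead of $m_t$.

> **Algorithm 1** Cascaded ARHC, level $J$
>
> Set $a_t^{-1}=(s_0,0)$ for $0\le t\le T$.
>
> **For** $j=0,\dots,J$, with $\ell=2^j$ and blocks $B_i=[i\ell,(i+1)\ell)\cap\{0,\dots,T\}$:
>
> - *I) Plan.* For $i\ge-1$, let $P^i$ be the Euclidean projection of $(a_t^{j-1})_{t\in B_i\cup B_{i+1}}$ onto $Z(B_i\cup B_{i+1})$.
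> - *II) Average.* For $t\in B_i$, set $a_t^j=\frac12(P_t^{i-1}+P_t^i)$ and $\delta_t^j=|P_t^{i-1}-P_t^i|$.
>
> **Output.** Using the plans of level $J$, follow the $x$-part of $P^0$. For $1\le i<\lfloor T/2^J\rfloor$, change from $P^{i-1}$ to $P^i$ just after a time $\tau_i\in B_i$ that minimizes $\delta^J_t$.

Plans are computed only when they are needed. For $W\ge3$ we use the largest $J$ with $3\cdot2^J\le W$, and for $W\le2$ we use the greedy rule.

**Theorem 3.3.** *In every dimension and on every input satisfying (1), Cascaded ARHC has*

$$\sum_{W\ge1}W\rho_W^2\le111\,G^2D^2,\qquad\text{and}\qquad \rho_W\le\frac{17\,GD}{W}\ \text{ for each }W.$$

The proof needs three lemmas. The first shows that the projections exist.

**Lemma 3.4.** *There is a sequence $z^*$ whose restriction to each interval $I$ lies in $Z(I)$.*

*Proof.* Put $z_t^*=(s_t^*,e_t)$, where $Ge_t$ is the cost of the first $t$ stages of $s^*$ minus $m_t$. Then (3) holds with equality, $e_t\ge0$, and $e_0=e_T=0$. For $t<T$, replace the first $t$ states of $s^*$ by a schedule of cost $m_t$. This saves $Ge_t$ and, by (1), adds at most $GD$ at stage $t+1$. Optimality of $s^*$ gives $e_t\le D$. □

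**Lemma 3.5.** *Level $J$ can be run with window $3\cdot2^J$.*

*Proof.* We claim that the level-$j$ plan $P^i$ uses only costs $c_t$ with $t<(i+3)2^j$. This is clear for $j=0$. For $j\ge1$, its target uses level-$(j-1)$ plans of index at most $2i+3$. By induction, these use only $t<(2i+6)2^{j-1}$, which proves the claim. A decision in $B_i$ depends only on $P^{i-1}$ and $P^i$. □

**Lemma 3.6.** *Let $E_j=\sum_{t=0}^T|a_t^j-z_t^*|^2$. Then $\sum_t(\delta_t^j)^2\le2(E_{j-1}-E_j)$.*

*Proof.* The projection $P$ of a point $a$ onto a closed convex set containing $z^*$ satisfies $|P-a|^2+|P-z^*|^2\le|a-z^*|^2$. Sum this over the plans of level $j$. Each time is covered twice, so the right sides add up to $2E_{j-1}$. For $t\in B_i$, the parallelogram law gives

$$|P_t^{i-1}-a_t^{j-1}|^2+|P_t^i-a_t^{j-1}|^2\ge\tfrac12(\delta_t^j)^2,$$

$$|P_t^{i-1}-z_t^*|^2+|P_t^i-z_t^*|^2=2|a_t^j-z_t^*|^2+\tfrac12(\delta_t^j)^2.$$

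So the left sides add up to at least $2E_j+\sum_t(\delta_t^j)^2$. □

*Proof of Theorem 3.3.* Let $R^{(J)}$ be the regret at level $J$, and put $\ell=2^J$. Add up (3) along the pieces of the output. Each change of plan adds $G$ times the distance between the $x$-parts, by (1), and leaves an uncancelled difference of the $e$-parts. Together these are at most $\sqrt2\,G\delta^J_{\tau_i}$. Since $e_0=e_T=0$ and each $\tau_i$ minimizes over a full block,

$$R^{(J)}\le\sqrt2\,G\sum_i\delta_{\tau_i}^J\le\frac{\sqrt2\,G}{\ell}\sum_{t=1}^T\delta_t^J\le\frac{2G}{\ell}\sqrt{T(E_{J-1}-E_J)}.$$

The last step uses Cauchy–Schwarz and Lemma 3.6. As $E_{-1}\le2D^2T$, we obtain

$$\sum_{J\ge0}\big(2^JR^{(J)}/T\big)^2\le8G^2D^2.\tag{4}$$

Level $J$ serves the windows $3\ell\le W<6\ell$, whose sum is at most $27\ell^2/2$. Thus the windows $W\ge3$ contribute at most $108G^2D^2$, and $W=1,2$ contribute at most $3G^2D^2$. A single term of (4) gives the second claim, because $6\sqrt8<17$. □

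Another use of Cauchy–Schwarz bounds the area under the profile.

**Corollary 1.** *Under the assumptions of Theorem 3.3, $\sum_{W\le L}\rho_W\le11\,GD\sqrt{1+\ln L}$ for every $L\ge1$.*

We next give a matching lower bound. It uses general convex storage costs, not the special form (2).

**Theorem 3.7.** *Let $1\le q\le\infty$, let $K=\prod_{j=1}^n[0,C_j]$, and let $2^{n+1}$ divide $T$. There is a random input $c_t(x,y)=f_t(y-x)$, with each $f_t$ convex and $G$-Lipschitz in the $\ell_q$ norm, on which every algorithm, even a randomized one, has*

$$\mathbb E\rho_W\ge\frac{GC_j}{8\cdot2^j}\ge\frac{GC_j}{16\,W}\qquad\text{for }2^{j-1}\le W<2^j,\quad j=1,\dots,n.$$

*Proof.* Battery $j$ *trades* at the odd multiples of $2^j$, so at most one battery trades at any time. It is *unlocked* at time 1, at each of its trades, and one stage after each of them. Otherwise it is *locked*. With independent uniform signs $\varepsilon_t$, let

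$$f_t(r)=\tfrac G2\|r_{\rm locked}\|_q+\tfrac G2\,\varepsilon_tr_{j(t)},$$

where $j(t)$ is the battery trading at time $t$. The last term is absent if there is no trade.

The offline schedule fills or empties each battery in advance, while it is unlocked, and earns the maximum $GC_{j(t)}/2$ at each trade. The regret of a schedule with increments $r_t$ is therefore

$$\frac G2\sum_t\|r_{t,\rm locked}\|_q+\frac G2\sum_{\text{trades }t}\big(C_{j(t)}+\varepsilon_tr_{t,j(t)}\big),\tag{5}$$

and every term is nonnegative.

Fix a trade $t$ of battery $j$, and put $\tau=t-2^j+1$. Let $w=C_j$ if $\varepsilon_t=1$ and $w=0$ otherwise. Then $C_j+\varepsilon_tr_{t,j}\ge|s_{t-1,j}-w|$. Battery $j$ is locked strictly between $\tau$ and $t$, so the stages in $(\tau,t]$ contribute at least $\frac G2|s_{\tau,j}-w|$ to (5).

If $W<2^j$, then $s_\tau$ is independent of $\varepsilon_t$, and this lower bound has mean $GC_j/4$. Battery $j$ has $T/2^{j+1}$ trades, and their intervals $(\tau,t]$ are disjoint. □

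Three choices of $q$ are of interest.

- For $q=2$, take $C_j=Db_j$ with $b_j\ge0$ and $\sum b_j^2\le1$. Every dyadic profile allowed by (4) is then forced, up to a constant. With $n=\lfloor\log_2(L+1)\rfloor$ equal capacities, $\mathbb E\sum_{W\le L}\rho_W\ge GD\sqrt n/16$, which matches Corollary 1.
- For $q=1$, the batteries are uncoupled. So no algorithm improves Theorem 3.1 by more than a factor of 16 when $\alpha=\beta$.
- For $q=\infty$ and equal capacities, one random input is hard for all $W<2^n$. So Theorem 3.3 has no dimension-free analogue when $G$ and $D$ are measured in the maximum norm.

### 3.3. Pinned Horizon Control for a fixed switching cost

The construction above changes the cost of movement over time. We now show that its profiles cannot all occur in the standard model

$$c_t(x,y)=h_t(y)+G|y-x|,\qquad h_t:K\to\mathbb R\ \text{ convex and continuous}.\tag{6}$$

**Theorem 3.8.** *For costs (6), there are deterministic algorithms, one for each window, such that in every dimension and on every input*

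$$\sum_{W\ge1}\rho_W\le2205\,GD.$$

The proof separates two regimes. Where a nearly optimal path moves little, gradient descent is cheap. Where the optimum moves a lot, the past and the future almost decouple. Each part of the input is then expensive only for windows near its own time scale.

Scale so that $G=1$. For a path $x=(x_a,\dots,x_b)$ on an interval $I$ of stages, define

$$\operatorname{len}(x)=\sum_{t=a+1}^b|x_t-x_{t-1}|,\qquad F(x)=\operatorname{len}(x)+\sum_{t=a}^bh_t(x_t),\qquad\mu(I)=\min_xF(x).$$

Replacing $s^*$ on $I$ by a minimizer affects at most two other moves, so

$$F(s^*|_I)\le\mu(I)+2D.\tag{7}$$

Call $I$ *quiet* if some path on it has $\operatorname{len}\le D$ and $F\le\mu(I)+2D$. Scanning forward in time, declare stage $b$ a *marker* if some non-quiet interval ends at $b$ and starts after all earlier markers. This depends only on $h_1,\dots,h_b$.

Cutting after each marker splits the stages into *epochs*. Every interval without a marker is quiet. By (7), $s^*$ has length greater than $D$ in every epoch that ends with a marker.

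A *pin* of an interval $[a,b]$ is a pair $(\tau,w)\in[a,b]\times K$. It has *price at most $\kappa$* if every path $x$ on $[a,b]$ admits a path $x'$ with $x'_\tau=w$ and

$$F(x')+|x'_a-x_a|+|x'_b-x_b|\le F(x)+\kappa.$$

This property depends only on the costs in $[a,b]$.

> **Algorithm 2** Pinned Horizon Control, block length $\ell$
>
> Split the stages into blocks of length $\ell$. A block is *busy* if it contains a marker, and *idle* otherwise.
>
> *I) On a maximal run of idle blocks,* let $y_1$ be the current state. For the $i$th block $[a,b]$ of the run, put
> $$\varphi_i(y)=\min_x\big[|x_a-y|+F(x)+|x_b-y|\big].$$
> Follow a minimizing path for $y=y_i$. Let $y_{i+1}$ be the projection of $y_i-\eta_ig_i$ onto $K$, where $g_i\in\partial\varphi_i(y_i)$ and $\eta_i=D/(2\sqrt i)$.
>
> *II) On a maximal run of busy blocks,* choose in each block a pin of price at most $32D/M$, where $M$ is its number of markers. Follow a cheapest path from the current state through all these pins to the end of the run.

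The path in II) is optimized separately between consecutive pins. So the algorithm needs only the current block and the next one, and window $2\ell$ suffices.

**Lemma 3.9.** *On a run $I$ of $k$ idle blocks, the algorithm pays at most $\mu(I)+10D\sqrt k$, including its first move.*

*Proof.* Each $\varphi_i$ is convex and 2-Lipschitz on $\mathbb R^n$. By the triangle inequality, the algorithm pays at most

$$\sum_i\varphi_i(y_i)+\sum_i|y_{i+1}-y_i|\le\sum_i\varphi_i(y_i)+2D\sqrt k.$$

Take a path witnessing that $I$ is quiet. Let $u_i$ be its first state in block $i$, and put $u_{k+1}=u_k$. Then $\sum_i|u_{i+1}-u_i|\le D$ and $\sum_i\varphi_i(u_i)\le\mu(I)+3D$. As in [13],

$$\varphi_i(y_i)-\varphi_i(u_i)\le\frac{|y_i-u_i|^2-|y_{i+1}-u_{i+1}|^2+2D|u_{i+1}-u_i|}{2\eta_i}+2\eta_i.$$

Since $\eta_i$ decreases, the right sides sum to at most $3D^2/(2\eta_k)+2D\sqrt k=5D\sqrt k$. The total is at most $\mu(I)+3D+7D\sqrt k$. □

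**Lemma 3.10.** *A block with $M\ge1$ markers has a pin of price at most $32D/M$.*

*Proof.* Let the block be $[a,b]$. Taking $x'=s^*$ and using (7), every pin $(\tau,s^*_\tau)$ has price at most $4D$. This settles $M\le8$.

For $M\ge9$, put $k=\lfloor(M-1)/2\rfloor$ and let $\tau$ be the $(k+1)$th marker of the block. Then $s^*$ has length greater than $kD$ on each of $[a,\tau]$ and $[\tau,b]$. Let $\lambda_t$ rise from 0 to 1 on the first part and fall back to 0 on the second, in proportion to the distance travelled by $s^*$. Set $\theta_t=S(\lambda_t)$, where $S(\lambda)=3\lambda^2-2\lambda^3$. On $[0,1]$ we have $S(1-S)\ge3\lambda^2(1-\lambda)^2$, and hence $(S')^2\le12S(1-S)$.

Given a path $x$, define

$$x'_t=(1-\theta_t)x_t+\theta_ts_t^*,\qquad x''_t=\theta_tx_t+(1-\theta_t)s_t^*.$$

Then $x'$ has the endpoints of $x$ and passes through $(\tau,s^*_\tau)$. The path $x''$ has the endpoints of $s^*$, so $F(x'')\ge F(s^*|_{[a,b]})$. By convexity, $h_t(x'_t)+h_t(x''_t)\le h_t(x_t)+h_t(s_t^*)$. It therefore suffices to prove

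$$\operatorname{len}(x')+\operatorname{len}(x'')\le\operatorname{len}(x)+\operatorname{len}(s^*|_{[a,b]})+12D/k,\tag{8}$$

since $12/k\le32/M$.

Consider one step, write $\Delta$ for its increments, and let $H>kD$ be the length of $s^*$ on the part containing it. If $\Delta s^*=0$, then $\theta$ is constant on the step and the step adds no excess in (8). Otherwise, the mean value theorem gives $\theta\in(0,1)$ between $\theta_{t-1}$ and $\theta_t$ with

$$(\theta_t-\theta_{t-1})^2\le12\,\theta(1-\theta)\,|\Delta s^*|^2/H^2.$$

Put $e=(\theta_t-\theta)(s_t^*-x_t)+(\theta-\theta_{t-1})(s_{t-1}^*-x_{t-1})$. Then $|e|\le D|\theta_t-\theta_{t-1}|$, and

$$\Delta x'=(1-\theta)\Delta x+\theta\Delta s^*+e,\qquad\Delta x''=\theta\Delta x+(1-\theta)\Delta s^*-e.$$

Choose unit vectors $u,v$ with $\langle u,\Delta x'\rangle=|\Delta x'|$ and $\langle v,\Delta x''\rangle=|\Delta x''|$, and let $\gamma=|u-v|$. The identity $|\theta u+(1-\theta)v|^2=1-\theta(1-\theta)\gamma^2$ gives

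$$
\begin{aligned}
|\Delta x'|+|\Delta x''|-|\Delta x|-|\Delta s^*|
&\le\gamma|e|-\tfrac12\theta(1-\theta)\gamma^2|\Delta s^*|\\
&\le\frac{|e|^2}{2\theta(1-\theta)|\Delta s^*|}\le\frac{6D^2|\Delta s^*|}{H^2}.
\end{aligned}
$$

Each of the two parts thus contributes at most $6D^2/H\le6D/k$, which proves (8). □

*Proof of Theorem 3.8.* Use the greedy rule for $W=1$ and the offline optimum for $W\ge T$. Otherwise, run Algorithm 2 with the power of two $\ell$ satisfying $2\ell\le W<4\ell$. To make all blocks complete, pad the input with zero hitting costs up to a power of two $T'<2T$. Padding leaves the offline cost unchanged, so it suffices to bound the regret $R(\ell)$ on the padded input.

Consider a busy run $I$. Rerouting $s^*$ through the pins shows that the algorithm pays at most $F(s^*|_I)$, plus the prices of the pins, plus the move from its current state to the first state of $s^*|_I$. If the run starts at stage 1, the offline schedule pays that move too. Otherwise the move costs at most $D$, which we charge to the preceding idle run. With Lemma 3.9, this gives

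$$R(\ell)\le11D\sum_{\text{idle runs}}\sqrt k+32D\sum_{\text{busy blocks}}\frac1M.\tag{9}$$

We now sum over the dyadic $\ell$. Each idle run lies in one epoch. An epoch with $N$ stages contains at most one idle run, and that run has $k\ell\le N$. Hence

$$\sum_\ell\ell\sum_{\text{idle runs}}\sqrt k\le\sum_{\text{epochs}}\ \sum_{\ell\le N}\sqrt{\ell N}\le3.5\,T'.$$

A busy block meets at most $2M$ epochs. If the intersections have sizes $\nu$, Cauchy–Schwarz gives $\ell/M\le2\sum\nu^2/\ell$. An epoch meets at most two busy blocks, namely those containing its first and last stages. Hence

$$\sum_\ell\ell\sum_{\text{busy blocks}}\frac1M\le4\sum_{\text{epochs}}\sum_\ell\frac{\min(N,\ell)^2}{\ell}\le16\,T'.$$

By (9), $\sum_\ell\ell R(\ell)\le551DT'$. Each $\ell$ serves at most $2\ell$ windows, so $\sum_WR_W\le DT+1102DT'\le2205DT$. □

Only the constant in Theorem 3.8 can be improved. Take $K=[0,D]$ and $G=1$, and repeat the hitting costs $2y,\,-y,\,\pm2y$ with independent random signs. Moving the first and third state of each cycle to the cheaper endpoint never raises the cost. After that, the regret is the sum of the distances between the second and third states. So $\mathbb E\rho_1\ge D/6$ when 3 divides $T$.

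## 4. Stationary inputs

The sum rules give a rate for each fixed statistical model of prices and demand. No mixing assumption is needed.

**Corollary 2.** *Let $(c_t)$ be a stationary process with values in a countable family of costs satisfying (1). Let $v_W(T)$ be the infimum of the expected regret over algorithms with window $W$. Then $\rho_W^*=\lim_Tv_W(T)/T$ exists,*

$$\sum_WW(\rho_W^*)^2\le111\,G^2D^2,\qquad\text{and}\qquad\rho_W^*=o(1/W).$$

*If the costs are as in Theorem 3.1 or Theorem 3.8, then also $\sum_W\rho_W^*<\infty$.*

*Proof.* Run one algorithm for $T$ stages, then run another for $T'$ stages as if it started from $s_0$. By (1), the junction adds at most $GD$ to the online cost. The offline cost is at least the sum of the two separate optima minus $GD$. By stationarity, $v_W(T)+2GD$ is subadditive, so the limit exists.

Take expectations in the sum rules over $W\le L$, using Jensen's inequality for the squares. Letting $T\to\infty$ and then $L\to\infty$ gives both sums. Finally, $\rho_W^*$ is nonincreasing in $W$, so

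$$\tfrac14(W\rho_W^*)^2\le\sum_{W/2\le w\le W}w(\rho_w^*)^2\longrightarrow0.\qquad\square$$

## 5. Conclusion and future work

For convex costs that are Lipschitz in the previous state on a bounded Euclidean set, no single input forces the rate $1/W$ at every window. In general the dyadic values of $W\rho_W$ can be made square summable, and this is the best dimension-free statement. They can be made summable for uncoupled batteries and for a fixed Euclidean switching cost. The $1/W$ profile of ARHC in Proposition 1 is caused by the algorithm and not by the data.

Our lower bound of order $\sqrt{\log L}$ needs about $\log_2L$ batteries. We do not know whether the profile can always be made summable for a fixed number of coupled batteries. We have also not optimized the constants, studied the cost of computing pins, or treated inexact predictions.
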